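# The Optimal Separation Between Data-oblivious and Data-aware Poisoning of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng et al. showed that, for a random halfspace in the Gaussian plane, an $\varepsilon$ fraction of poison can cost empirical risk minimization (ERM) a risk of $\Omega(\varepsilon)$ if the attacker sees the training set, but only $O(\varepsilon^2)$ if it does not. We determine how far this separation can be pushed, in every dimension $d$ and over all learners. Data-aware poison forces risk $\Omega(\varepsilon)$ on every learner. Against data-oblivious poison, the optimal large-sample risk is $(\Theta(\varepsilon/\sqrt d))^d$ for $\varepsilon\le 1/\sqrt d$, and $n$ samples suffice for risk $O(d/n)+(O(\varepsilon))^d$. Thus no learner beats $\varepsilon^2$ in the plane, and in general the optimal exponent is the dimension. ERM misses this gain. Its risk is $\Theta(\varepsilon^2\sqrt d)$, so its separation disappears at $\varepsilon=1/\sqrt d$.

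## 1 Introduction

A learner that collects data from untrusted sources must expect some of it to be planted. The classical theory of malicious noise says that an $\varepsilon$ fraction of planted examples costs a risk of order $\varepsilon$ [13]. The attack behind this bound places its examples near the true decision boundary, so the attacker has to know where that boundary is.

**Poisoning without seeing the data.** Deng, Garg, Jha, Mahloujifar, Mahmoody and Thakurta [10] compare attackers who see the training set with attackers who do not. In their classification result [10, Theorem A.2], the target is a uniformly random homogeneous halfspace over $\mathcal N(0,I_2)$. A data-aware attacker raises the risk of ERM to $\Omega(\varepsilon)$. A data-oblivious attacker, who commits to its poison before the target and the sample are drawn, achieves only $O(\varepsilon^2)$. This concerns one algorithm in one dimension, and it suggests the following question.

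> *How small can the best learner make the damage of data-oblivious poison? Is a quadratic gain the limit?*

We show that the quadratic gain is the limit in the plane, and that the exponent in dimension $d$ is exactly $d$.

**Implications.**

- **The separation is a property of the problem.** No change of learner closes the gap between the two threat models.
- **A constant fraction of poison can be harmless.** If $\varepsilon$ is below an absolute constant and $d\le n\le 2^d$, the optimal risk under data-oblivious poisoning is $\Theta(d/n)$, as it is with no poison.
- **Secrecy needs a suitable learner.** At $\varepsilon=1/\sqrt d$, hiding the data improves the large-sample risk of ERM by only a constant factor. The best learner has risk $d^{-d}e^{\pm O(d)}$.

### 1.1 Our Contributions

The table gives the large-sample risks for $\varepsilon\le 1/\sqrt d$. All hidden constants are absolute.

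| Learner | Data-aware | Data-oblivious |
|---|---|---|
| ERM, $d=2$ [10] | $\Omega(\varepsilon)$ | $O(\varepsilon^2)$ |
| ERM, any $d$ | $\Theta(\varepsilon)$ | $\Theta(\varepsilon^2\sqrt d)$ |
| Best learner, any $d$ | $\Theta(\varepsilon)$ | $(\Theta(\varepsilon/\sqrt d))^d$ |

**A lower bound for every learner.** We give a data-oblivious attack that forces risk $(c\varepsilon/\sqrt d)^d$ at every sample size, even on randomized and improper learners.

**Learners that meet the bound.** One learner attains the exponent $d$ with only the unavoidable additive term $O(d/n)$. A second attains the base $\varepsilon/\sqrt d$ as $n\to\infty$. Neither is claimed to be computationally efficient.

**The rate of ERM.** Appendix A gives matching upper and lower bounds for ERM.

### 1.2 Related Work

The closest result is [10, Theorem A.2]. Its proof averages, over the target, the number of poison points near the boundary. Our finite-sample upper bound extends this idea from points to $(d-1)$-tuples. Beatson, Wang and Liu [2] earlier proved minimax bounds for "blind" attackers who do not know the data distribution.

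For attackers who know the target, the linear lower bound is due to Kearns and Li [13], and our data-aware attack adapts their indistinguishability argument. Awasthi, Balcan and Long [1] attain risk $O(\varepsilon)$ efficiently for Gaussian halfspaces, and Blanc [3] obtains optimal error bounds for general classes. Shen [16] tolerates a constant noise rate under a margin assumption, which Gaussian data does not satisfy. The $\Omega(d/n)$ bound without poison is due to Long [14].

Blanc et al. [4] and Blanc and Valiant [5] show that oblivious and adaptive adversaries are equivalent up to a polynomial increase in sample size. Canonne et al. [8] show that such an increase is needed for mean testing. In these works, as in the feature selection game of [10], the oblivious adversary knows the data distribution. In the classification theorem of [10] it knows only the prior from which that distribution is drawn. This is why the gap studied here persists with unlimited data.

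The exponent has a classical geometric source. Busemann's intersection inequality [7] implies that a symmetric subset of the sphere of measure $\varepsilon$ contains at most an $\varepsilon^{d-1}$ fraction of the great spheres. The Radon transform estimate of Oberlin and Stein [15] is a Euclidean counterpart. Our tuple count is a discrete version of the determinant arguments of Busemann and Drury [7, 11]. These inequalities do not give the factor $d^{-d/2}$. We obtain it by combining Brascamp–Lieb–Luttinger rearrangement [6] with Kaufman's energy method [12].

## 2 Defining the Threat Models

**Notation.** Throughout, $d\ge2$ and $m=d-1$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\sigma$ for the uniform probability measure on the unit sphere of $\mathbb R^d$, and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. On the line, $\gamma_1$ is the standard Gaussian measure and $\varphi$ is its density.

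For a unit vector $w$, let $h_w(x)=\operatorname{sign}\langle w,x\rangle$, and let $D_w$ be the law of $(x,h_w(x))$ for $x\sim\gamma$. For any classifier $h$, let $\mathrm{Risk}(h,w)=\Pr_{x\sim\gamma}[h(x)\ne h_w(x)]$. Then $\mathrm{Risk}(h_u,w)=\angle(u,w)/\pi$, and by the triangle inequality
$$\mathrm{Risk}(h,w)+\mathrm{Risk}(h,w')\ge\angle(w,w')/\pi. \tag{1}$$
The *signed form* of an example $(x,y)\in\mathbb R^d\times\{\pm1\}$ is $z=yx$. The halfspace $h_u$ is correct on this example exactly when $\langle z,u\rangle>0$.

**Definition 2.1 (Poisoning games, after [10]).** Fix $n\ge d$ and a budget $1\le k\le n/2$. A learner $L$ knows $d$ and $n$. It maps a multiset of examples to an arbitrary classifier, possibly at random. The *data-oblivious* game runs as follows.

1. The adversary, who knows $L,d,n,k$, chooses a multiset $Z$ of at most $k$ examples.
2. The challenger draws $w\sim\sigma$ and $S\sim D_w^n$.
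3. The adversary's payoff is $\mathrm{Risk}(L(S\cup Z),w)$.

In the *data-aware* game, steps 1 and 2 are exchanged and the adversary is shown $S$. We write $\mathrm{Obl}(L)$ and $\mathrm{Awr}(L)$ for the supremum of the expected payoff in the two games, and
$$\mathrm{Opt}(d,n,k)=\inf_L\mathrm{Obl}(L).$$

**Why is the target hidden?** This is the order of quantifiers in [10, Theorem A.2]. Neither adversary is told $w$, but the data-aware one can estimate it from $S$.

**Why a multiset?** A learner that saw the order of insertion could discard $Z$. Requiring exactly $k$ poison examples would change nothing below, since our attacks can be padded with copies of $(0,+1)$.

## 3 The Optimal Separation for Classification

**Theorem 3.1 (Every sample size).** Let $\varepsilon=k/n$. Every learner satisfies $\mathrm{Awr}(L)\ge\varepsilon/24$, while
$$c\,\frac dn+\Big(\frac{c\varepsilon}{\sqrt d}\Big)^d\ \le\ \mathrm{Opt}(d,n,k)\ \le\ C\,\frac dn+(C\varepsilon)^d .$$
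In particular, $\mathrm{Opt}=\Theta_d(1/n+\varepsilon^d)$ for each fixed $d$.

**Theorem 3.2 (Large samples).** Fix $d\ge 2$ and $0<\varepsilon\le1/2$. Then
$$\limsup_{n\to\infty}\mathrm{Opt}(d,n,\lfloor\varepsilon n\rfloor)\le\big(C\varepsilon\max\{\varepsilon,d^{-1/2}\}\big)^d .$$
For $\varepsilon\le1/\sqrt d$ this is $(C\varepsilon/\sqrt d)^d$, which matches the lower bound of Theorem 3.1 up to the constant in the base.

**The idea of the proofs.** The attacker guesses a cap of radius about $\varepsilon/\sqrt d$ for the target. All halfspaces in this cap agree outside a band of measure $\varepsilon$. The attacker fills the band with examples labeled by a random decoy from the cap. If the guess is right, the learner cannot reliably tell the target from the decoy. This happens with probability $(\Theta(\varepsilon/\sqrt d))^{d-1}$ and then costs risk $\Omega(\varepsilon/\sqrt d)$.

To match this attack, our learner does not count mistakes. It asks that a candidate have correctly classified examples close to its boundary, in every direction. For a wrong candidate, the poison must supply such examples in $d-1$ independent directions, all near the true boundary. But $d-1$ such points nearly determine the target, so the attacker must in effect have guessed it.

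The rest of this section states the steps. The proofs are in Appendix C.

### 3.1 Attacks on Every Learner

**Proposition 3.3.** Let $\varepsilon=k/n$. Every learner $L$ satisfies

- (a) $\mathrm{Obl}(L)\ge(c\varepsilon/\sqrt d)^d$;
- (b) $\mathrm{Obl}(L)\ge cd/n$;
- (c) $\mathrm{Awr}(L)\ge\varepsilon/24$.

### 3.2 Supported Halfspaces

A *scale* is a power of two in $[1/n,1/2]$. We identify examples with their signed forms.

**Definition 3.4 (Support).** A multiset $M$ *$\delta$-supports* a unit vector $u$ if it has a sub-multiset $T$, with $|T|\ge n\delta/2$, such that:

1. every $z\in T$ satisfies $0<\langle z,u\rangle\le\delta$;
2. for all unit vectors $a,b\in u^\perp$, at least $|T|/20$ elements $z\in T$ satisfy both $-2\le\langle z,a\rangle\le-1$ and $|\langle z,b\rangle|\ge1/20$.

Let $\rho_M(u)$ be the least $\delta$, among the scales and the number $1$, such that $M$ supports $u$ at every scale $\delta'\ge\delta$.

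**The learner.** On input $M$, output $h_{\hat u}$ for a minimizer $\hat u$ of $\rho_M$. The function $\rho_M(u)$ is semialgebraic and takes finitely many values, so a minimizer can be chosen measurably.

Adding examples can only decrease $\rho_M$. The next lemma therefore gives the target a guarantee that no poison can remove.

**Lemma 3.5 (The target is supported).** For every $w$, we have $\mathbb E_{S\sim D_w^n}\,\rho_S(w)\le Cd/n$.

Call an ordered tuple $(z_1,\dots,z_m)$ *spread* if the parallelepiped it spans has $m$-dimensional volume at least $\sqrt{m!}/130^m$.

**Lemma 3.6 (Wrong candidates need spread poison).** Suppose that $\langle z,w\rangle>0$ for all $z\in S$. Let $\theta=\angle(u,w)$ and $\theta/8<\delta\le\theta/4$, and suppose that $S\cup Z$ $\delta$-supports $u$. Then $|Z|\ge n\delta/40$. Moreover, $Z$ contains at least $(n\delta/80)^m$ spread tuples whose members all satisfy $|\langle z,w\rangle|\le17\delta$.

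**Lemma 3.7 (Spread tuples are rarely near the boundary).** For every spread tuple and every $\tau>0$,
$$\Pr_{w\sim\sigma}\big[\,|\langle z_i,w\rangle|\le\tau\text{ for all }i\,\big]\le(C\tau)^m .$$

### 3.3 Unions of Hyperplanes

In the large-sample limit, poison can mislead a suitable learner only if it covers the entire true boundary. Theorem 3.2 thus reduces to bounding how many hyperplanes a small set can contain.

**Proposition 3.8.** Let $A\subseteq\mathbb R^d$ be a Borel set with $\gamma(A)\le\varepsilon$, where $\varepsilon>0$. Let $W$ be a Borel set of unit vectors such that $w^\perp\subseteq A$ for all $w\in W$. Then
$$\sigma(W)\le\big(C\varepsilon\max\{\varepsilon,d^{-1/2}\}\big)^{d-1}.$$

For $\varepsilon\le1/\sqrt d$, this says that a single cap is optimal up to a constant factor in its radius. An attacker gains little by letting many scattered guesses share the same poison.

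## 4 Conclusion

For random Gaussian halfspaces, hiding the training set lowers the optimal cost of poisoning from $\varepsilon$ to $\varepsilon^d$, up to factors depending only on $d$. We determined those factors up to $C^d$ for large samples and $\varepsilon\le1/\sqrt d$. Our bounds on the base of the $d$-th power still differ by a factor of order $\sqrt d$ at finite $n$, and by a factor of order $\varepsilon\sqrt d$ in the limit when $\varepsilon>1/\sqrt d$. We also leave open whether a learner running in time polynomial in $n$ and $d$ can attain the exponent $d$.

## Appendix A: The Separation for Empirical Risk Minimization

ERM denotes any learner that outputs a halfspace $h_u$ with the fewest mistakes on its input.

**Theorem A.1.** Fix $0<\varepsilon\le\min\{1/2,1/\sqrt d\}$ and let $k=\lfloor\varepsilon n\rfloor$. For all sufficiently large $n$,
$$c\varepsilon^2\sqrt d\le\mathrm{Obl}(\mathrm{ERM})\le C\varepsilon^2\sqrt d,\qquad \mathrm{Awr}(\mathrm{ERM})\le C\varepsilon .$$

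*Proof.* Let $h_{\hat u}$ be the output and let $\theta=\angle(\hat u,w)$.

*Lower bound.* Since $k/n\to\varepsilon$, we may assume $\varepsilon=k/n$. Inject $k$ copies of $(e,+1)$, where $e$ is a unit vector. By Fact B.1, the event $\angle(w,e)-\pi/2\in[\varepsilon/4,\varepsilon/2]$ has probability at least
$$\frac\varepsilon4\cdot\frac{\sqrt d}5\cdot\cos^{d-2}(\varepsilon/2)\ge c\varepsilon\sqrt d .$$
On this event, rotate $w$ towards $e$ by the angle $\varepsilon$. The resulting halfspace is correct on the poison, and makes $k/\pi$ clean mistakes in expectation. With probability at least $1/2$ it makes fewer than $k$ mistakes. Then ERM must also be correct on the poison, which forces $\theta\ge\varepsilon/4$.

*Upper bounds.* Fix $\delta_0>0$. By Fact B.2, with probability $1-o(1)$ every $u$ with $\angle(u,w)\ge\delta_0$ makes at least $n\angle(u,w)/(2\pi)$ clean mistakes. Assume this, and suppose that $\theta\ge\delta_0$. Since $\hat u$ makes no more mistakes than $w$, at least $n\theta/(2\pi)$ signed poison examples satisfy $\langle z,w\rangle\le0<\langle z,\hat u\rangle$. Hence $\theta\le2\pi\varepsilon$ for any poison. Taking $\delta_0=\varepsilon$ gives the data-aware bound.

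Each of these examples has $\angle(z,w)\in[\pi/2,\pi/2+\theta]$. For fixed $Z$ and $\delta>0$, Fact B.1 shows that the expected number of poison examples with angle in $[\pi/2,\pi/2+2\delta]$ is at most $k\delta\sqrt d$. By Markov's inequality, this number reaches $n\delta/(2\pi)$ with probability at most $2\pi\varepsilon\sqrt d$. Summing over the ranges $\theta\in[\delta,2\delta)$ with $\delta=2^j\delta_0\le2\pi\varepsilon$ gives
$$\mathbb E\,\theta\le\delta_0+C\varepsilon^2\sqrt d+o(1).$$
Take $\delta_0=\varepsilon^2$. ∎

## Appendix B: Borrowed Results

**Fact B.1 (Spherical measure).** For fixed $z\ne0$ and $w\sim\sigma$, the angle $\angle(w,z)$ has density $\kappa_d\sin^{d-2}t$ on $[0,\pi]$, where $\max\{1/\pi,\sqrt d/5\}\le\kappa_d\le\sqrt d/2$. By integration, a cap of angular radius $r\le\pi/2$ has measure between $(r/\pi)^m$ and $r^m$. Halving its radius at least halves its measure.

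**Fact B.2 (Uniform convergence).** Consider $N$ independent samples from one distribution and a class of sets of VC dimension $V\ge 1$. With probability at least $1-e^{-2Nt^2}$, every empirical frequency is within $C\sqrt{V/N}+t$ of its mean. This is [18, Section 8.3] combined with McDiarmid's inequality. Boolean combinations of a bounded number of affine halfspaces in $\mathbb R^d$ have VC dimension $O(d)$.

**Fact B.3 ([9]).** For $n\ge d$, any $n$ hyperplanes through the origin cut $\mathbb R^d$ into at most $2\sum_{i\le m}\binom{n-1}{i}\le2(en/m)^m$ open regions.

**Fact B.4 (Brascamp–Lieb–Luttinger [6]).** Let $g_1,\dots,g_N\in\mathbb R^m$ be nonzero, and let $E_1,\dots,E_N\subseteq\mathbb R$ have Lebesgue measure at most $\lambda$. Then
$$\operatorname{vol}\{v:\langle v,g_i\rangle\in E_i\ \forall i\}\le\operatorname{vol}\{v:|\langle v,g_i\rangle|\le\lambda/2\ \forall i\}.$$

**Fact B.5 (Blaschke–Santaló; see [17]).** An origin-symmetric convex body $H\subset\mathbb R^m$ and its polar $H^\circ$ satisfy $\operatorname{vol}(H)\operatorname{vol}(H^\circ)\le\omega_m^2$. Here $\omega_m$ is the volume of the unit ball, and $(2/\sqrt m)^m\le\omega_m\le(2\pi e/m)^{m/2}$.

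## Appendix C: Omitted Proofs

### C.1 Proof of Proposition 3.3

**(a) The attack.** Fix a unit vector $e$. Choose $\beta$ so that the band
$$B=\{x:|\angle(x,e)-\pi/2|\le\beta\}$$
has $\gamma(B)=\varepsilon$. Fact B.1 gives $\beta\ge\varepsilon/\sqrt d$. Let $K$ be the cap about $e$ of radius $r=c_0\varepsilon/\sqrt d$, where the constant $c_0\le1/2$ is chosen below. All halfspaces with normal in $K$ agree outside $B$.

The adversary draws a decoy $w'$ uniformly from $K$. It injects $k$ independent examples from $D_{w'}$ conditioned on $x\in B$.

*Target and decoy are hard to tell apart.* Fix distinct $w,w'\in K$. Let $P_{w,w'}$ be the law of the learner's input when the target is $w$ and the decoy is $w'$. Let $\Delta\subseteq B$ be the region where $h_w$ and $h_{w'}$ disagree, and put
$$q=\gamma(\Delta)/\varepsilon\le2r/(\pi\varepsilon)\le c_0 .$$

To generate $P_{w,w'}$, first draw the number $N\sim\mathrm{Bin}(n,\varepsilon)$ of clean points in $B$. Given $N$, draw $I\sim\mathrm{Bin}(N,q)$ and $J\sim\mathrm{Bin}(k,q)$ independently. Then draw independent Gaussian points, conditioned and labeled as follows:

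- $n-N$ points outside $B$ and $N+k-I-J$ points in $B\setminus\Delta$, with their common labels;
- $I$ points in $\Delta$ labeled by $w$;
- $J$ points in $\Delta$ labeled by $w'$.

The same procedure with the laws of $I$ and $J$ exchanged generates $P_{w',w}$. Hence
$$d_{\rm TV}(P_{w,w'},P_{w',w})\le2\,\mathbb E_N\,d_{\rm TV}\big(\mathrm{Bin}(N,q),\mathrm{Bin}(k,q)\big).$$

The law $\mathrm{Bin}(j+1,q)$ is a mixture of $\mathrm{Bin}(j,q)$ and its shift by one, with weight $q$ on the shift. By unimodality and the standard bound on the largest binomial probability,
$$d_{\rm TV}\big(\mathrm{Bin}(j,q),\mathrm{Bin}(j+1,q)\big)=q\max_i\Pr[\mathrm{Bin}(j,q)=i]\le C\sqrt{\frac q{j+1}} .$$
Summing over $j$ between $N$ and $k$ gives at most $2C\sqrt q\,|\sqrt N-\sqrt k|\le2C\sqrt q\,|N-k|/\sqrt k$. Since $N$ has mean $k$ and variance at most $k$, we have $\mathbb E|N-k|\le\sqrt k$. Therefore $d_{\rm TV}(P_{w,w'},P_{w',w})\le4C\sqrt{c_0}$. Choose $c_0$ so that this is at most $1/2$.

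*The risk.* By (1), the learner's output $h$ satisfies
$$\mathbb E_{P_{w,w'}}\mathrm{Risk}(h,w)+\mathbb E_{P_{w',w}}\mathrm{Risk}(h,w')\ge\frac{\angle(w,w')}{2\pi}.$$
Given $w\in K$, the vectors $w$ and $w'$ are independent and uniform in $K$. By Fact B.1 their angle exceeds $r/2$ with probability at least $1/2$. Averaging gives
$$\mathrm{Obl}(L)\ge\sigma(K)\cdot\frac{r}{16\pi}\ge\frac1{16}\Big(\frac r\pi\Big)^d\ge\Big(\frac{r}{4\pi}\Big)^d .$$

**(b)** Inject nothing, and fix the unlabeled points and the learner's coins. By Fact B.3, outside a null set of targets the learner has at most $2(en/m)^m$ possible outputs. By (1), the targets on which a given output has risk at most $t$ lie in a cap of radius $2\pi t$. For $t=m/(8\pi en)$ this gives
$$\Pr_w[\mathrm{Risk}\le t]\le2(2\pi ent/m)^m\le1/2 .$$
So the expected risk is at least $t/2\ge cd/n$.

**(c)** First suppose that the adversary is told $w$. It draws $w'$ uniformly at angle $\pi\varepsilon/2$ from $w$. If $h_w$ and $h_{w'}$ disagree on at most $k$ sample points, it injects a copy of each such point with the label flipped. Otherwise it injects nothing.

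The expected number of disagreements is $k/2$, so the first case has probability at least $1/2$. The pair $(w,w')$ is exchangeable and independent of the unlabeled points. Exchanging $w$ and $w'$ changes neither the occurrence of the first case nor the learner's input in that case. By (1), the expected risk is at least $\frac12\cdot\frac12\cdot\frac\varepsilon2=\varepsilon/8$.

A data-aware adversary draws $\tilde w$ from the posterior of $w$ given $S$, and runs this attack with $\tilde w$ in place of $w$. Since $(\tilde w,S)$ has the same law as $(w,S)$, the output $h$ satisfies $\mathbb E\,\mathrm{Risk}(h,\tilde w)\ge\varepsilon/8$.

The unpoisoned output $L(S)$ has expected risk at most $\mathrm{Awr}(L)$ with respect to each of $w$ and $\tilde w$. So (1) gives $\mathbb E\,\angle(w,\tilde w)/\pi\le2\,\mathrm{Awr}(L)$. By the triangle inequality,
$$\mathrm{Awr}(L)\ge\mathbb E\,\mathrm{Risk}(h,w)\ge\varepsilon/8-2\,\mathrm{Awr}(L).$$
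Hence $\mathrm{Awr}(L)\ge\varepsilon/24$. ∎

### C.2 Proof of Theorem 3.1

Proposition 3.3 gives the lower bounds. For the upper bound we use the learner of Section 3.2. By averaging, it suffices to consider a fixed poison set $Z$.

For a scale $\delta$, let $E_\delta$ be the set of targets $w$ for which $Z$ contains at least $(n\delta/80)^m$ spread tuples inside the slab $|\langle z,w\rangle|\le17\delta$. There are at most $k^m$ tuples in all. Lemma 3.7 and Markov's inequality give
$$\sigma(E_\delta)\le\frac{k^m(C\delta)^m}{(n\delta/80)^m}\le(C\varepsilon)^m .$$

Let $\theta=\angle(\hat u,w)$, and suppose that $\theta>8\rho_S(w)$. Let $\delta$ be the power of two in $(\theta/8,\theta/4]$. Then $\delta\le1/2$ and
$$\delta>\rho_S(w)\ge\rho_{S\cup Z}(w)\ge\rho_{S\cup Z}(\hat u).$$
So $\delta$ is a scale, and $S\cup Z$ $\delta$-supports $\hat u$. Lemma 3.6 gives $\delta\le40\varepsilon$ and $w\in E_\delta$. Therefore, almost surely,
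$$\theta\le8\rho_S(w)+\sum_{\text{scales }\delta\le40\varepsilon}8\delta\cdot\mathbf 1[w\in E_\delta].$$
Taking expectations and using Lemma 3.5 yields $\mathbb E\,\theta\le Cd/n+640\,\varepsilon\,(C\varepsilon)^{d-1}$. ∎

### C.3 Proofs of Lemmas 3.5, 3.6 and 3.7

*Proof of Lemma 3.5.* For a clean signed example $z$, the value $\langle z,w\rangle$ is distributed as $|\mathcal N(0,1)|$. The projection of $z$ onto $w^\perp$ is an independent standard Gaussian vector.

Fix a scale $\delta$, and let $T$ consist of all clean examples with $0<\langle z,w\rangle\le\delta$. Each example joins $T$ with probability at least $2\delta\varphi(1/2)\ge0.7\delta$. By the Chernoff bound, $|T|\ge n\delta/2$ except with probability $e^{-cn\delta}$.

For unit vectors $a,b\in w^\perp$, the event in condition 2 of Definition 3.4 has probability at least
$$\gamma_1([-2,-1])-\gamma_1([-1/20,1/20])\ge0.135-0.04=\tfrac1{20}+0.045 .$$
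These events form a class of VC dimension $O(d)$. Condition on which examples belong to $T$, and apply Fact B.2 to their projections. For a suitable constant $C_1\ge1$, it follows that $w$ fails to be supported at a scale $\delta\ge C_1d/n$ with probability at most $2e^{-cn\delta}$.

If $\rho_S(w)>2C_1d/n$, then $\rho_S(w)/2$ is such a scale, and $w$ is not supported at it. Hence
$$\mathbb E\,\rho_S(w)\le\frac{2C_1d}n+\sum_{\text{scales }\delta}4\delta e^{-cn\delta}\le\frac{Cd}n. \qquad ∎$$

*Proof of Lemma 3.6.* Write $w=u\cos\theta+a\sin\theta$ with a unit vector $a\perp u$. Let $T$ witness the support, and put $T_a=\{z\in T:-2\le\langle z,a\rangle\le-1\}$. For $z\in T_a$, consider
$$\langle z,w\rangle=\langle z,u\rangle\cos\theta+\langle z,a\rangle\sin\theta .$$
If $\theta\le\pi/2$, this is at most $\theta/4-\sin\theta<0$. If $\theta>\pi/2$, the first term is negative and the second is nonpositive. So every element of $T_a$ is poison, and $|Z|\ge|T_a|\ge|T|/20\ge n\delta/40$. Also $|\langle z,w\rangle|\le\delta+2\theta\le17\delta$ on $T_a$.

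Let $F\subseteq u^\perp$ be a subspace of dimension $j\ge1$, with orthonormal basis $b_1,\dots,b_j$. Let $\ell(z)$ count the indices $i$ with $|\langle z,b_i\rangle|\ge1/20$. Condition 2 gives $\sum_{z\in T_a}\ell(z)\ge j|T|/20$.

The elements with $\ell(z)<j/40$ contribute at most $j|T|/40$ to this sum, and every other element contributes at most $j$. So at least $|T|/40\ge n\delta/80$ elements of $T_a$ have $\ell(z)\ge j/40$. The projection of each of them onto $F$ has length at least $\sqrt{j/40}/20\ge\sqrt j/130$.

Now choose $z_1,\dots,z_m\in T_a$ in order. At step $i$, apply the preceding bound to $F=\{u,z_1,\dots,z_{i-1}\}^\perp$, which has dimension at least $m-i+1$. There are at least $n\delta/80$ choices of $z_i$ at distance at least $\sqrt{m-i+1}/130$ from the span of $z_1,\dots,z_{i-1}$. The volume of the parallelepiped is the product of these distances, so every resulting tuple is spread. ∎

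*Proof of Lemma 3.7.* Write $w=G/\|G\|$ with $G\sim\gamma$. The norm $\|G\|$ is independent of $w$, and it is at most $\sqrt{2d}$ with probability at least $1/2$. So the probability in question is at most
$$2\Pr\big[\,|\langle z_i,G\rangle|\le\tau\sqrt{2d}\text{ for all }i\,\big].$$
The covariance of $(\langle z_i,G\rangle)_{i\le m}$ is the Gram matrix of the tuple. The density of this vector is therefore at most $(2\pi)^{-m/2}130^m/\sqrt{m!}$. Multiply by the volume $(2\tau\sqrt{2d})^m$ of the cube, and use $m!\ge(m/e)^m$ and $d\le2m$. ∎

### C.4 Proof of Theorem 3.2

**The learner.** Discard zero examples and scale the other signed examples to unit length. For a multiset $M$, let $\mu_M$ put mass $1/n$ on each of its elements. Let $P_u$ be the uniform probability measure on the hemisphere $\{z:\langle z,u\rangle>0\}$, so that clean examples have law $P_w$. Let $\mathcal F$ be the set of $1$-Lipschitz functions from the sphere to $[0,1]$, and write $\mu f=\int f\,d\mu$. On input $M$, the learner outputs $h_{\hat u}$ for a minimizer $\hat u$ of the continuous function
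$$u\mapsto\sup_{f\in\mathcal F}\,(P_uf-\mu_Mf).$$

The class $\mathcal F$ is compact in the uniform norm. By the law of large numbers and rotation invariance, there are numbers $\eta_n\to0$, independent of $w$, such that $\sup_{f\in\mathcal F}|P_wf-\mu_Sf|\le\eta_n$ with probability at least $1-\eta_n$. On this event the objective is at most $\eta_n$ at $w$, and hence at $\hat u$. Therefore
$$P_{\hat u}f\le P_wf+\mu_Zf+2\eta_n\qquad\text{for all }f\in\mathcal F. \tag{2}$$

**Passing to the limit.** For a finite measure $Q$ and $\eta\ge0$, define
$$\Psi(w;Q,\eta)=\max\{\angle(u,w):P_uf\le P_wf+Qf+\eta\text{ for all }f\in\mathcal F\}.$$
The constraint is closed in $(u,w)$ and holds for $u=w$. So the maximum exists and is upper semicontinuous in $w$.

For each $n$, take a fixed poison set $Z_n$ whose payoff is within $1/n$ of the supremum. Pass to a subsequence along which the payoffs tend to their limit superior and $\mu_{Z_n}$ converges weakly to a measure $Q$. The mass of $Q$ is at most $\varepsilon$.

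For each $w$, every limit point of maximizers for $\Psi(w;\mu_{Z_n},2\eta_n)$ satisfies the constraint for $(Q,0)$. Thus $\limsup_n\Psi(w;\mu_{Z_n},2\eta_n)\le\Psi(w;Q,0)$. By (2) and the reverse Fatou lemma,
$$\limsup_n\mathrm{Opt}(d,n,\lfloor\varepsilon n\rfloor)\le\frac1\pi\,\mathbb E_w\,\Psi(w;Q,0). \tag{3}$$

**The poison must cover the boundary.** Let $W=\{w:\Psi(w;Q,0)>0\}$. Take $w\in W$ and a maximizer $u\neq w$. Then $P_u\le P_w+Q$ as measures. So $Q\ge2\sigma$ on the lune $\{z:\langle z,u\rangle>0>\langle z,w\rangle\}$. This lune has measure $\angle(u,w)/(2\pi)$, and hence $\Psi(w;Q,0)\le\pi\varepsilon$.

Let $A_0$ be the set on which the absolutely continuous part of $Q$ has density at least $2$ with respect to $\sigma$. Then $\sigma(A_0)\le\varepsilon/2$. The cone $A_1\subseteq\mathbb R^d$ over $A_0\cup(-A_0)$ therefore has $\gamma(A_1)\le\varepsilon$. Up to a null set, it contains the two open convex wedges
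$$\pm\{x:\langle x,u\rangle>0>\langle x,w\rangle\}.$$

Let $A$ be the set of points at which $A_1$ has positive upper Lebesgue density. This set does not depend on $w$, and Lebesgue's density theorem gives $\gamma(A)\le\varepsilon$. Every $x\in w^\perp$ lies in the closure of one of the two wedges, as one sees by moving from $x$ in the direction $\pm(u-w)$. An open convex set has positive density at every point of its closure. Hence $w^\perp\subseteq A$ for all $w\in W$.

By Proposition 3.8, the right side of (3) is at most
$$\varepsilon\,\sigma(W)\le\varepsilon\big(C\varepsilon\max\{\varepsilon,d^{-1/2}\}\big)^{d-1}.$$
The theorem follows because $\varepsilon\le2^d\varepsilon\max\{\varepsilon,d^{-1/2}\}$. ∎

### C.5 Proof of Proposition 3.8

By inner regularity we may assume that $W$ is compact. A cap of radius $\pi/4$ has measure at least $4^{-m}$. Averaging over rotations, we may assume that the cap of this radius about the last coordinate vector contains at least a $4^{-m}$ fraction of $W$. Put
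$$V=\Big\{v\in\mathbb R^m:\|v\|\le1,\ \frac{(v,1)}{\|(v,1)\|}\in W\Big\}.$$
The map $v\mapsto(v,1)/\|(v,1)\|$ is $1$-Lipschitz, and the sphere has area at least $\omega_m$. Hence
$$\sigma(W)\le4^m\operatorname{vol}(V)/\omega_m\le(2\sqrt m)^m\operatorname{vol}(V). \tag{4}$$

For $g\in\mathbb R^m$, let $V_g=\{\langle v,g\rangle:v\in V\}$. If $t\in V_g$, then $(g,-t)$ is orthogonal to an element of $W$, so it lies in $A$. By Fubini's theorem, for $g\sim\mathcal N(0,I_m)$,
$$\mathbb E_g\,\gamma_1(V_g)\le\varepsilon. \tag{5}$$

**Step 1: small balls contain little of $V$.** Let $U$ be the intersection of $V$ with a closed ball of radius $1/\sqrt m$ centered at some $v_1\in V$. We claim that
$$\operatorname{vol}(U)\le(C\varepsilon/m)^m. \tag{6}$$

Every $v\in U$ satisfies $|\langle v,g\rangle|\le\tau(g)$, where $\tau(g)=|\langle v_1,g\rangle|+\|g\|/\sqrt m$ has mean at most $2$. By Markov's inequality and (5), the set
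$$\Gamma=\{g\ne0:\tau(g)\le8,\ \gamma_1(V_g)\le4\varepsilon\}$$
has Gaussian measure at least $1/2$. It is bounded, and its volume is at least $(2\pi)^{m/2}/2\ge1$. For $g\in\Gamma$, the set $\{\langle v,g\rangle:v\in U\}$ lies in $V_g\cap[-8,8]$. So its length is at most $\lambda=4\varepsilon/\varphi(8)$.

Apply Fact B.4 to the first $N$ terms of a dense sequence in $\Gamma$. The intersections of slabs on the right side decrease with $N$, and they are bounded for large $N$. In the limit we obtain
$$\operatorname{vol}(U)\le(\lambda/2)^m\operatorname{vol}(H^\circ),$$
where $H$ is the closed convex hull of $\Gamma\cup(-\Gamma)$. Since $\operatorname{vol}(H)\ge1$, Fact B.5 gives $\operatorname{vol}(H^\circ)\le(2\pi e/m)^m$. This proves (6).

If $m=1$, at most three such balls cover $V$, and (4) finishes the proof. So let $m\ge2$, and let $r$ be the radius of a ball with the same volume as $V$. If $r\le\varepsilon/\sqrt m$, then $\operatorname{vol}(V)\le(C\varepsilon/m)^m$, and again (4) finishes the proof. Assume from now on that $r>\varepsilon/\sqrt m$.

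**Step 2: some ball of radius $20\varepsilon$ contains much of $V$.** Let $\nu$ be the uniform distribution on $V$. For $g\neq0$, let $p_g$ be the density of $\langle v,g\rangle$ for $v\sim\nu$. It is supported on $V_g$.

Since $\|v\|\le1$ on $V$, we have $\mathbb E_g\int_{-2}^2p_g\ge\gamma_1([-2,2])\ge0.95$. By (5), the expected length of $V_g\cap[-2,2]$ is at most $\varepsilon/\varphi(2)\le19\varepsilon$. The Cauchy–Schwarz inequality gives
$$\mathbb E_g\int p_g^2\ge\frac{0.9}{19\varepsilon}.$$
On the other hand, by the theorems of Plancherel and Tonelli,
$$\mathbb E_g\int p_g^2=\frac1{2\pi}\int_{\mathbb R}\iint e^{-s^2\|v-v'\|^2/2}\,d\nu(v)\,d\nu(v')\,ds=\frac1{\sqrt{2\pi}}\iint\frac{d\nu(v)\,d\nu(v')}{\|v-v'\|}.$$
So some $v_0\in V$ satisfies
$$\int\frac{d\nu(v)}{\|v-v_0\|}\ge\frac1{10\varepsilon}.$$

Let $V_0$ be the part of $V$ within distance $20\varepsilon$ of $v_0$, and put $p=\nu(V_0)$. Points outside $V_0$ contribute at most $1/(20\varepsilon)$ to the last integral. The contribution of $V_0$ can only grow if we replace $V_0$ by the ball about $v_0$ of the same volume, whose radius is $rp^{1/m}$. Therefore
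$$\frac1{20\varepsilon}\le p\cdot\frac m{m-1}\cdot\frac1{rp^{1/m}}\le\frac{2\sqrt p}r .$$
Since $r>\varepsilon/\sqrt m$, this gives $p\ge1/(1600m)$.

**Putting the steps together.** By the usual volume argument, $V_0$ is covered by at most $(1+40\varepsilon\sqrt m)^m$ balls of radius $1/\sqrt m$ with centers in $V_0$. Step 2 and (6) now give
$$\operatorname{vol}(V)\le1600m\,(1+40\varepsilon\sqrt m)^m\,(C\varepsilon/m)^m .$$
By (4), $\sigma(W)\le\big(C\varepsilon(m^{-1/2}+\varepsilon)\big)^m$. Since $m\ge d/2$, this is the claimed bound. ∎
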